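# Decentralized Stability Certificate for Converter Siting Based on Averaged Admittances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized certificates built on gains, phases and projections of the Davis-Wielandt (DW) shell require every converter to pass a local test. They give no credit when one converter compensates for another. This paper shows that, when the converter type at each site can be chosen, it suffices to test averages of the available types. We consider small-signal models with an infinite bus, a uniform R/X ratio, and open-loop stable types that share the operating point of their site. Let $1/h$ be the smallest short-circuit ratio of a single selectable unit. If the averaged converters pass the test with a grid-strength margin of order $h$, then some choice of one type per site is stable and costs no more than the average. The constant is large and depends on the converter data and the required grid strength, but not otherwise on the size or topology of the network. The order $h$ is optimal, whereas general positive definite coupling can require order $\sqrt h$. For two types per site, each described by one passivity index, we obtain the sharp constant. In the voltage-source model of grid-forming control, this gives an explicit grid-forming share that suffices on every such network with small enough units.

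## 1. Introduction

Converter-dominated power systems combine many vendors and control modes, which makes a centralized stability analysis difficult. Decentralized certificates avoid this difficulty by examining one converter at a time. Huang et al. (2024) combined gain and phase conditions for this purpose, and Huang et al. (2025) added a condition on the $x$-$z$ projection of the DW shell. Multiplier formulations enlarge these conditions further (Gorbunov et al., 2026; Liu et al., 2026).

The shell of a fleet is the convex hull of the individual shells, so the worst converter decides the outcome. A grid-following (GFL) converter that fails the test must be replaced, however many grid-forming (GFM) converters surround it. The survey of Huang et al. (2026) points out this limitation. Luo et al. (2026) address it for a given placement by moving the GFM dynamics to the network side.

Less is known about which placements are achievable. Yang et al. (2021) choose locations greedily. Xin et al. (2024) compute the required GFM share by assuming that every bus has the same fractional share. Heterogeneous agents are also known to act as their average when the whole network is tightly connected (Min and Mallada, 2019). These results do not say whether a fractional mix can be realized with indivisible units on an arbitrary network.

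This paper proves that it can, for networks with an infinite bus and a uniform R/X ratio, and for open-loop stable options that leave the operating point unchanged. With $1/h$ the smallest single-unit short-circuit ratio (SCR), the results are as follows.

1. If the averaged converters satisfy a decentralized condition with a margin of order $h$, then a stable siting of no greater cost exists (Theorem 4.5 and Corollary 4.6). The constant depends on the size of the admittances, the dimension spanned by their differences, the phase margin or multiplier bound, and the required grid strength. It does not depend on the number of sites, their capacities, or the topology.
2. The order $h$ is optimal. It relies on the sign pattern of a physical network, since positive definiteness alone can force order $\sqrt h$ (Proposition 4.8).
3. For two options per site, described by one index each, we find the sharp constant for small enough $h$ (Theorem 5.2).

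The main tool is a rounding theorem that extends the Shapley-Folkman bound of Starr (1969) from a single bus to a network. The closest general results are those of Kadison-Singer type (Marcus et al., 2015; Kyng et al., 2020; Jadbabaie et al., 2026), which lead to margins of order $\sqrt h$. For scalar, unweighted, equal splits, a linear rate can be read from the paving of nonnegative matrices by Berman et al. (1988), and we borrow their energy minimization. We also use the dyadic rounding of Lovász et al. (1986). Cancellation among electrically close elements appears in graph sparsification (Jambulapati et al., 2024). The new step is a linear rate for vector-valued data, which lets one siting serve all frequencies, both channels, and arbitrary converter angles.

## 2. Preliminaries

For a square complex matrix $X$, write $\operatorname{He}X=(X+X^*)/2$. Its **DW shell** and **$x$-$z$ graph** are

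$$DW(X)=\{(v^*Xv,\|Xv\|^2):\|v\|=1\},$$

$$P(X)=\{(\Re(v^*Xv),\|Xv\|^2):\|v\|=1\}.$$

Every point of $P(X)$ satisfies $z\ge x^2$. The matrix is *sectorial* if its numerical range excludes the origin. Its extreme phases are then the angles of the two supporting rays of the numerical range (Chen et al., 2024).

In this paper, an **M-matrix** is a real symmetric positive semidefinite matrix with nonpositive off-diagonal entries. A **grounded Laplacian** is a positive definite M-matrix $L$ with nonnegative row sums. It acts on scalar or vector-valued nodal data by

$$(L\Phi)_k=b_{k0}\Phi_k+\sum_{l\ne k}b_{kl}(\Phi_k-\Phi_l),$$

with line weights $b_{kl}=-L_{kl}\ge0$ and ground weights $b_{k0}\ge0$. We use the following standard properties (Berman and Plemmons, 1994; Dörfler and Bullo, 2013).

a) Every M-matrix $M$ has an entrywise positive vector $f$ with $Mf\ge0$. Conversely, a real symmetric matrix with nonpositive off-diagonal entries is positive definite if it maps some positive vector to a positive vector.

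b) If a scalar $\Phi$ has a positive maximum, then the maximum is attained at some node with $(L\Phi)_k>0$. Moreover, $Z=L^{-1}$ satisfies $0\le Z_{kl}\le Z_{kk}$.

c) For a node set $T$, the Kron reduction $Y=(Z_{TT})^{-1}$ is a grounded Laplacian. It satisfies $Y_{kk}\ge1/Z_{kk}$ and $y^\top Ly\ge y_T^\top Yy_T$ for all $y$.

d) Adding a nonnegative diagonal matrix to $L$ does not increase any line weight of $Y$. Indeed, $Y=L_{TT}-L_{TU}L_{UU}^{-1}L_{UT}$ with $U$ the complement of $T$, and the entries of $L_{UU}^{-1}$ do not increase.

## 3. Modeling of Multi-Converter Systems

We adopt the model of Huang et al. (2025). There are $N$ converter sites and an infinite bus, and all lines have the same R/X ratio. Let $B$ be the Kron-reduced grounded Laplacian and $S$ the diagonal capacity matrix. Put

$$A=S^{-1/2}BS^{-1/2},\qquad g=\lambda_{\min}(A).$$

The number $g$ is the generalized short-circuit ratio, or gSCR (Dong et al., 2018).

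The converter at site $k$ is described by $G_k\in\mathcal{RH}_\infty^{2\times2}$. This is its per-unit admittance with the line dynamics absorbed, rotated into the global frame. With $G=\operatorname{diag}(G_k)$ and $H=A^{-1}\otimes I_2$, the system is *stable* if $(I+HG)^{-1}\in\mathcal{RH}_\infty$. By the generalized Nyquist criterion, it suffices that

$$\det\big(\tau^{-1}A\otimes I_2+G(j\omega)\big)\ne0\qquad\forall\,\omega\in[0,\infty],\ \tau\in(0,1].\tag{1}$$

Huang et al. (2025, Theorem 4.7) obtain (1) at a given frequency from any one of the following conditions.

- **Gain:** $\|G_k(j\omega)\|<g$ for all $k$.
- **Phase:** all $G_k(j\omega)$ are sectorial, with phases in a common subinterval of $(-\pi,\pi)$ of length less than $\pi$.
- **$x$-$z$ graph:** $P(G_k(j\omega))\cap P(-A/\tau)=\varnothing$ for all $k$ and all $\tau\in(0,1]$.

Suppose now that site $k$ has finitely many **options** $G_{k,i}\in\mathcal{RH}_\infty^{2\times2}$ with real costs $c_{k,i}$. They may represent vendors, tunings or control modes. All options at a site have the same capacity and steady state, so the choice does not move the operating point.

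A **siting** selects one option per site. A **plan** assigns to each site probabilities $p_{k,i}$. Its cost is $\sum_{k,i}p_{k,i}c_{k,i}$, and its **averaged converters** are

$$\bar G_k=\sum_i p_{k,i}G_{k,i}.$$

The gap between plans and sitings will be controlled by the **granularity**

$$h=\max_k\,(A^{-1})_{kk}=\max_k\,S_{kk}(B^{-1})_{kk},\tag{2}$$

where $k$ ranges over the sites with more than one option. The number $1/(A^{-1})_{kk}$ is the SCR that unit $k$ would see if it were connected alone. It can be large in a weak system: $n$ equal units on one bus have $h=1/(ng)$.

Let $\mathcal V$ be the real span of all differences $G_{k,i}-G_{k,i'}$, and let $r=\dim\mathcal V\ge1$. Fix a Euclidean norm $|\cdot|$ on $\mathcal V$ with $\|\Delta\|_\infty\le|\Delta|$, and define the **spread**

$$\sigma=\max_{k,i,i'}|G_{k,i}-G_{k,i'}|.$$

By John's theorem, the norm can be chosen within a factor $\sqrt r$ of the $\mathcal H_\infty$ norm. A library of $q$ types installed at arbitrary angles $\theta_k$ has $r\le3(q-1)$, because the rotated admittance is affine in $(\cos2\theta_k,\sin2\theta_k)$. For a fixed library, $r$ and $\sigma$ are therefore bounded independently of the network.

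## 4. Stability Conditions for Averaged Converters

This section first proves two estimates for grounded Laplacians. They lead to a rounding theorem, from which the decentralized stability condition follows.

### 4.1 Potentials and Separated Sites

We will regard rounding errors as currents injected into an auxiliary network. The first lemma applies when no injection is strongly aligned with the potential at its own node.

**Lemma 4.1 (Potential Bound).** *Let $L$ be a grounded Laplacian. Suppose that $\Phi_1,\dots,\Phi_N\in\mathbb R^r$ and $\rho\ge0$ satisfy*

$$\langle\Phi_k,(L\Phi)_k\rangle\le\rho^2b_{k0}\qquad\forall k.\tag{3}$$

*Then $\operatorname{diag}\big(\langle e,(L\Phi)_k\rangle\big)\preceq4\rho L$ for every unit vector $e\in\mathbb R^r$.*

*Proof.* We first show that $|\Phi_k|\le\rho$ for all $k$. At a node that maximizes $|\Phi_k|$, every term of

$$\langle\Phi_k,(L\Phi)_k\rangle=b_{k0}|\Phi_k|^2+\sum_l b_{kl}\langle\Phi_k,\Phi_k-\Phi_l\rangle$$

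is nonnegative. If the maximum exceeded $\rho$, then (3) would force $b_{k0}=0$ and $\Phi_l=\Phi_k$ at every neighbor $l$. The indicator of the maximizers would lie in $\ker L$, which is impossible.

Next, fix $y\in\mathbb R^N$ and put

$$K=\sum_k b_{k0}y_k^2,\qquad E=\sum_{k<l}b_{kl}(y_k-y_l)^2,$$

$$X=\Big(\sum_{k<l}b_{kl}(y_k+y_l)^2|\Phi_k-\Phi_l|^2\Big)^{1/2},$$

so that $y^\top Ly=E+K$. Multiplying (3) by $y_k^2$ and summing by parts gives

$$\rho^2K\ge\sum_{k<l}b_{kl}\langle y_k^2\Phi_k-y_l^2\Phi_l,\ \Phi_k-\Phi_l\rangle.$$

Insert the identity

$$y_k^2\Phi_k-y_l^2\Phi_l=\tfrac12(y_k^2+y_l^2)(\Phi_k-\Phi_l)+\tfrac12(y_k^2-y_l^2)(\Phi_k+\Phi_l).$$

The Cauchy-Schwarz inequality then yields $\rho^2K\ge X^2/4-\rho\sqrt E\,X$. This is a discrete Caccioppoli inequality, and it implies $X\le2\rho(\sqrt E+\sqrt{E+K})$. A second summation by parts gives

$$\begin{aligned}\sum_k y_k^2\langle e,(L\Phi)_k\rangle&=\sum_k b_{k0}y_k^2\langle e,\Phi_k\rangle+\sum_{k<l}b_{kl}(y_k^2-y_l^2)\langle e,\Phi_k-\Phi_l\rangle\\&\le\rho K+\sqrt E\,X\le4\rho(E+K).\qquad\square\end{aligned}$$

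The quantity $Z_{kk}-Z_{kl}^2/Z_{ll}$ is the impedance at node $k$ when node $l$ is grounded. The second lemma shows that a set on which these impedances are large carries little weight.

**Lemma 4.2 (Separated Sites).** *Let $L$ be a grounded Laplacian with inverse $Z$, and let $\hat L$ be $L$ plus a nonnegative diagonal matrix. Let $m_k>0$ and $h>0$. Suppose that a node set $T$ satisfies*

$$m_k(\hat L^{-1})_{kk}\le h\quad(k\in T),\qquad m_k\Big(Z_{kk}-\frac{Z_{kl}^2}{Z_{ll}}\Big)\ge32h\quad(k,l\in T,\ k\ne l).$$

*Then $\sum_{k\in T}m_ky_k^2\le2h\,y^\top\hat Ly$ for all $y\in\mathbb R^N$.*

*Proof.* Let $Y$ and $\hat Y$ be the Kron reductions of $L$ and $\hat L$ to $T$, with line weights $w_{kl}$ and $\hat w_{kl}$. Properties c) and d) give $\hat w_{kl}\le w_{kl}$ and $\hat Y_{kk}\ge m_k/h$.

Order $T$ so that $Z_{kk}$ is nonincreasing. For $k<l$, property b) gives

$$\frac{32h}{m_k}\le Z_{kk}-\frac{Z_{kl}^2}{Z_{kk}}\le2(Z_{kk}-Z_{kl}).$$

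The identity $(YZ_{TT})_{kk}=1$, which underlies Foster's theorem, implies $\sum_{l\ne k}w_{kl}(Z_{kk}-Z_{kl})\le1$. All terms of this sum are nonnegative, so

$$\sum_{l>k}\hat w_{kl}\le\sum_{l>k}w_{kl}\le\frac{m_k}{16h}\le\frac{\hat Y_{kk}}{16}.$$

Diagonal dominance also gives $\sum_{k<l}\hat w_{kl}\le\hat Y_{ll}$ for each fixed $l$. Using $2y_ky_l\le4y_k^2+y_l^2/4$ for $k<l$, we obtain

$$2\sum_{k<l}\hat w_{kl}y_ky_l\le\frac12\sum_{k\in T}\hat Y_{kk}y_k^2.$$

Hence $y^\top\hat Ly\ge y_T^\top\hat Yy_T\ge\frac12\sum_{k\in T}\hat Y_{kk}y_k^2\ge\frac1{2h}\sum_{k\in T}m_ky_k^2$. $\square$

### 4.2 Rounding on a Network

For an M-matrix $M$ and numbers $0<t\le\nu$, define

$$R=\sqrt{h/t}\,(M+tI)+h\sqrt{r_*}\,(M+\nu I),\qquad r_*=\min\Big\{r,\frac1{8h\nu}\Big\}.\tag{4}$$

In the next lemma the hypothesis involves only $\nu$, while $t$ may be arbitrarily small. This is what produces a margin linear in $h$.

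**Lemma 4.3 (Balanced Signs).** *Let $u_1,\dots,u_N\in\mathbb R^r$ have norm at most one, and suppose that $[(M+\nu I)^{-1}]_{kk}\le h$ whenever $u_k\ne0$. Then there are signs $\varepsilon_k\in\{-1,1\}$ such that*

$$\operatorname{diag}\big(\varepsilon_k\langle e,u_k\rangle\big)\preceq32R$$

*for every unit vector $e\in\mathbb R^r$.*

*Proof.* Take $f>0$ with $Mf\ge0$, and set $m_k=f_k^2$. The matrices

$$L=\operatorname{diag}(f)(M+tI)\operatorname{diag}(f),\qquad\hat L=\operatorname{diag}(f)(M+\nu I)\operatorname{diag}(f)$$

are grounded Laplacians, and $\hat L-L$ is a nonnegative diagonal matrix. The ground weights of $L$ are at least $tm_k$. We also have $m_k(\hat L^{-1})_{kk}\le h$ whenever $u_k\ne0$. Write $Z=L^{-1}$.

*Step 1: fractional signs.* Let $\chi$ maximize

$$\Psi(\chi)=64h\sum_k m_k\chi_k^2-\sum_{k,l}Z_{kl}\,m_km_l\,\chi_k\chi_l\langle u_k,u_l\rangle$$

over $[-1,1]^N$. Define $\Phi$ by $(L\Phi)_k=m_k\chi_ku_k$. Moving $\chi_k$ toward zero is feasible, so $\chi_k\,\partial_k\Psi\ge0$. This gives

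$$\langle\Phi_k,(L\Phi)_k\rangle\le64h\,m_k.$$

Lemma 4.1 applies with $\rho=8\sqrt{h/t}$, and thus

$$\operatorname{diag}\big(m_k\chi_k\langle e,u_k\rangle\big)\preceq32\sqrt{h/t}\,L.\tag{5}$$

*Step 2: the undecided sites carry little weight.* Let $F=\{k:|\chi_k|<1\}$. The Hessian of $\Psi$ in these coordinates is negative semidefinite, that is,

$$\Gamma:=\big[\sqrt{m_km_l}\,Z_{kl}\langle u_k,u_l\rangle\big]_{k,l\in F}\succeq64hI.\tag{6}$$

In particular, $u_k\ne0$ on $F$. For distinct $k,a\in F$, say that $k$ *points to* $a$ if

$$m_k(Z_{kk}-Z_{ka}^2/Z_{aa})<32h.$$

We claim that fewer than $2r$ sites point to any given $a$. Otherwise, take $2r$ of them and write $Z_{kl}=Z_{ka}Z_{la}/Z_{aa}+Z^a_{kl}$, where the Schur complement $Z^a$ is positive semidefinite. The corresponding principal submatrix of $\Gamma$ splits as $\Gamma_1+\Gamma_2$.

The matrix $\Gamma_1$ is a Gram matrix of vectors in $\mathbb R^r$, so its kernel has dimension at least $r$. The matrix $\Gamma_2$ is positive semidefinite by the Schur product theorem, and $\operatorname{tr}\Gamma_2<2r\cdot32h$. Applying (6) on $\ker\Gamma_1$ gives $\operatorname{tr}\Gamma_2\ge64rh$, a contradiction.

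Join two sites of $F$ when one points to the other. By the claim, every subgraph has at most $2r-1$ edges per vertex, and hence has a vertex of degree less than $4r$. The graph can therefore be colored with $4r$ colors. Lemma 4.2 applies to each color class.

Let $D_F$ be the diagonal matrix with entries $m_k$ on $F$ and zero elsewhere. Summing over the classes gives $D_F\preceq8rh\hat L$. We also have $D_F\preceq\hat L/\nu$. Thus

$$D_F\preceq\mu\hat L,\qquad\mu=8hr_*.\tag{7}$$

*Step 3: the remaining signs.* Put $L'=\hat L+D_F/\mu$. By (7), $\hat L\preceq L'\preceq2\hat L$. The ground weights of $L'$ on $F$ are at least $m_k/\mu$.

For a sign vector $\varepsilon$ that agrees with $\chi$ outside $F$, define $\Phi'$ by $(L'\Phi')_k=m_k(\varepsilon_k-\chi_k)u_k$. Choose $\varepsilon$ to minimize the energy $\sum_k\langle\Phi'_k,(L'\Phi')_k\rangle$. Flipping the sign at $k\in F$ changes this energy by

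$$-4m_k\varepsilon_k\langle u_k,\Phi'_k\rangle+4m_k^2(L'^{-1})_{kk}|u_k|^2\ge0.$$

Hence $\varepsilon_k\langle u_k,\Phi'_k\rangle\le h$. Since $\varepsilon_k-\chi_k$ equals $\varepsilon_k$ times a number in $[0,2]$, we get $\langle\Phi'_k,(L'\Phi')_k\rangle\le2hm_k$ on $F$. This quantity vanishes outside $F$.

Lemma 4.1 now applies to $L'$ with $\rho=\sqrt{2h\mu}=4h\sqrt{r_*}$, and gives

$$\operatorname{diag}\big(m_k(\varepsilon_k-\chi_k)\langle e,u_k\rangle\big)\preceq32h\sqrt{r_*}\,\hat L.\tag{8}$$

Add (5) and (8), and multiply on the left and right by $\operatorname{diag}(f)^{-1}$. $\square$

**Theorem 4.4 (Rounding of a Plan).** *Let $M$ be an M-matrix and $0<t\le\nu$. Suppose that $[(M+\nu I)^{-1}]_{kk}\le h$ at every site with more than one option. Then every plan admits a siting $(G_k)$ of no greater cost such that*

$$-64\sigma R\preceq\operatorname{diag}\big(\ell(G_k-\bar G_k)\big)\preceq64\sigma R\tag{9}$$

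*simultaneously for all real linear functionals $\ell$ of norm at most one on $(\mathcal V,|\cdot|)$.*

*Proof.* Suppose first that all probabilities are multiples of $2^{-n}$. Represent the plan at each site by a list of $2^n$ options, with repetitions, and split the list into pairs.

Order each pair in turn so that its difference has nonpositive inner product with the sum of the preceding differences. The sum of all $2^{n-1}$ differences then has norm at most $2^{(n-1)/2}\sigma$. The first members and the second members form two half-lists with means $\bar G_k\pm u_k$, where

$$|u_k|\le2^{-(n+1)/2}\sigma.$$

At a site with only one option, $u_k=0$.

Apply Lemma 4.3 to the rescaled $u_k$, and keep the half-lists indicated by $\varepsilon$. The signs $-\varepsilon$ satisfy the same bound and change the cost by the opposite amount. One of the two choices therefore does not increase the cost.

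Repeat until each list has one element. The errors add up to (9), because $\sum_{n\ge1}2^{-(n+1)/2}<2$. A general plan is a limit of dyadic plans. Since there are finitely many sitings, one of them works along a subsequence and hence in the limit. $\square$

For $n$ units on a single bus, take $M=A-gI$ and $\nu=g$, and let $t\to0$. Then (9) bounds the error of the mean admittance by $64\sigma\sqrt r/n$, which is the order of the Shapley-Folkman-Starr bound.

### 4.3 Decentralized Stability Condition

We now give each averaged converter a required grid strength $g_k$. A negative value means that the site supports the grid.

**Theorem 4.5 (Decentralized Condition for Averaged Converters).** *Consider the model of Section 3 and a plan. Let $g_k\in\mathbb R$, $\delta>0$ and $\kappa\ge1$, and put $\nu=\delta+\max\{0,g_1,\dots,g_N\}$. Suppose that*

1. *the **network condition** $A-\operatorname{diag}(g_k)\succeq\delta I$ holds;*
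2. *for each $\omega\in[0,\infty]$ there is $\Pi\in\mathbb C^{2\times2}$, with $\operatorname{He}\Pi\succeq I$ and $\|\Pi\|\le\kappa$, for which the **local conditions** hold:*

$$\operatorname{He}\big[\Pi(\bar G_k(j\omega)+g_kI)\big]\succeq0\qquad\forall k;\tag{10}$$

3. *the **granularity condition** holds:*

$$192\,\kappa\sigma\Big(\sqrt{h/\delta}+\sqrt r\,h\nu/\delta\Big)<1.\tag{11}$$

*Then there is a stable siting whose cost does not exceed that of the plan.*

*Proof.* The matrix $M=A-\operatorname{diag}(g_k)-\delta I$ is an M-matrix with $M+\nu I\succeq A$. By (2), Theorem 4.4 applies with $t=\delta$. Take the resulting siting. Since $M+\nu I\preceq(\nu/\delta)(M+\delta I)$, condition (11) gives

$$192\kappa\sigma R\prec M+\delta I.\tag{12}$$

Fix $\omega$ and put $E_k=\operatorname{He}[\Pi(G_k-\bar G_k)(j\omega)]$. Its two diagonal entries, and the real and imaginary parts of its off-diagonal entry, are real linear functionals of $G_k-\bar G_k$. These functionals do not depend on $k$ and have norm at most $\kappa$.

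Split each $E_k$ into its diagonal part, its real off-diagonal part and its imaginary off-diagonal part. Each of these three families is diagonalized by one fixed $2\times2$ unitary matrix. By (9), each contributes at least $-64\kappa\sigma R\otimes I_2$. Therefore

$$\operatorname{diag}(E_k)\succeq-192\kappa\sigma R\otimes I_2.$$

For $\tau\in(0,1]$, we have $A/\tau-\operatorname{diag}(g_k)\succeq M+\delta I$. Together with (10) and (12), this yields

$$\begin{aligned}&\operatorname{He}\big[(I_N\otimes\Pi)(\tau^{-1}A\otimes I_2+G(j\omega))\big]\\&\qquad\succeq\big(A/\tau-\operatorname{diag}(g_k)\big)\otimes\operatorname{He}\Pi+\operatorname{diag}(E_k)\\&\qquad\succeq(M+\delta I-192\kappa\sigma R)\otimes I_2\succ0.\end{aligned}$$

Hence (1) holds and the siting is stable. $\square$

Condition (11) is satisfied whenever

$$\delta>h\max\{(384\kappa\sigma)^2,\ 384\kappa\sigma\nu\sqrt r\}.\tag{13}$$

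The required margin is thus linear in $h$ and contains no factor that grows with $N$. The numerical constants have not been optimized and are too large for direct design use. Section 5.2 treats a case with a sharp constant.

The three geometric conditions of Section 3 fit into (10).

**Corollary 4.6 (Geometric Condition).** *Let $\eta\in(0,\frac12]$, $\varphi\in(0,\frac\pi2]$, $\kappa=1/\sin\varphi$ and $\beta=\max_k\|\bar G_k\|_\infty$. Suppose that at each $\omega\in[0,\infty]$ the averaged converters satisfy the gain, phase or $x$-$z$ graph condition for the weakened network $(1-\eta)A$. Where the phase condition is used, suppose that the phases lie in $[-\pi+\varphi,\pi-\varphi]$. Then a stable siting of no greater cost than the plan exists, provided that*

$$\eta g\ge Ch\big(\beta^2+\kappa^2\sigma^2+\kappa\sigma g\sqrt r\big),$$

*where $C$ is an absolute constant.*

*Proof.* Take $g_k=(1-\eta)g+2h\beta^2$ and $\delta=\eta g-2h\beta^2$. For $C=385^2$ we have $\delta>0$ and $\nu=g$, and both the network condition and (13) hold. It remains to verify (10).

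Under the gain condition, take $\Pi=I$.

Under the phase condition, there is an angle $\alpha$ with $|\alpha|\le\pi/2-\varphi$ that is within $\pi/2$ of all the phases. Take $\Pi=e^{-j\alpha}I/\cos\alpha$.

Under the $x$-$z$ graph condition, let $\lambda_1$ and $\lambda_N$ be the extreme eigenvalues of $(1-\eta)A$. For $(x,z)\in P(\bar G_k(j\omega))$, the function

$$\psi(\tau)=z+(\lambda_1+\lambda_N)x/\tau+\lambda_1\lambda_N/\tau^2$$

is positive for small $\tau$. Since $z\ge x^2$, a zero of $\psi$ would place $(x,z)$ on the chord of the parabola $z=x^2$ between the abscissas $-\lambda_N/\tau$ and $-\lambda_1/\tau$. This chord belongs to the network's graph, so $\psi(1)>0$.

Now $z\le\beta^2$ and $\lambda_N\ge(1-\eta)/h\ge1/(2h)$. It follows that $x>-\lambda_1-z/\lambda_N\ge-g_k$, and $\Pi=I$ works. $\square$

A larger margin removes the need for a certificate, as well as the explicit dependence on $r$.

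**Corollary 4.7 (Arbitrary Stable Plan).** *Suppose that the averaged system $\bar G=\operatorname{diag}(\bar G_k)$ is stable and that*

$$350\,\sigma\sqrt{h/g}\ \big\|(I+H^{1/2}\bar GH^{1/2})^{-1}\big\|_\infty<1.$$

*Then a stable siting of no greater cost than the plan exists.*

*Proof.* Apply Theorem 4.4 with $M=A-gI$ and $t=\nu=g$. Since $r_*\le1/(8hg)$, we have $64R\preceq87\sqrt{h/g}\,A$. At each frequency, split the blocks $G_k-\bar G_k$ into the real and imaginary parts of their diagonal and off-diagonal parts. By (9), $\|H^{1/2}(G-\bar G)H^{1/2}\|_\infty\le4\cdot87\,\sigma\sqrt{h/g}$. The small-gain theorem completes the proof. $\square$

### 4.4 Tightness of the Margin

The certificate of Huang et al. (2025) uses only $A\succ0$. The next result shows that Theorem 4.5 needs more than this. It also shows that, for $r=\kappa=1$, both terms in (13) are necessary up to constants.

**Proposition 4.8 (Necessary Margins).** *Let $0<\delta\le g$ and $g_0=g-\delta$. Give every site the two options*

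$$G_\pm(s)=\frac{-g_0I_2\pm\frac\sigma2\operatorname{diag}(1,-1)}{1+s}.$$

*The plan with equal probabilities satisfies conditions 1 and 2 of Theorem 4.5 with $g_k=g_0$ and $\Pi=I$. Nevertheless:*

*(a) there are grounded Laplacians $A$ with smallest eigenvalue $g$ and arbitrarily small $h$ for which a stable siting requires $\delta>\max\{\sigma^2h/8,\ \sigma gh/4\}$;*

*(b) there are positive definite matrices $A$ with smallest eigenvalue $g$ and arbitrarily small $h$ for which a stable siting requires $\delta>\sigma\sqrt{gh/12}$.*

*Proof.* The averaged converter is $-g_0I_2/(1+s)$, which gives the first assertion. Describe a siting by a diagonal sign matrix $D$. Its characteristic equations are $\det(sA+A-g_0I\pm\frac\sigma2D)=0$, so it is stable exactly when

$$A-g_0I\pm\tfrac\sigma2D\succ0.\tag{14}$$

In both examples we take $A=gE+ng(I-E)$ for an orthogonal projection $E$.

(a) Let $N=n$ be odd, $u=\mathbf 1/\sqrt n$ and $E=uu^\top$. Then $A$ is a grounded Laplacian with $h\le2/(ng)$. Since $|u^\top Du|\ge1/n$, (14) gives $\delta>\sigma/(2n)\ge\sigma gh/4$. With $v=Du$, (14) also gives

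$$\frac{\sigma^2}4=\Big(\frac\sigma2u^\top Dv\Big)^2<\big(u^\top(A-g_0I)u\big)\big(v^\top(A-g_0I)v\big)\le\delta ng.$$

Hence $\delta>\sigma^2h/8$.

(b) Index the sites by the pairs $a<b$ in $\{1,\dots,n\}$, and let $V$ have columns $(e_a-e_b)/\sqrt n$. Then $VV^\top=I-\mathbf 1\mathbf 1^\top/n$. Thus $E=V^\top V$ is a projection with diagonal entries $2/n$, and $h\le3/(ng)$.

The matrix $VDV^\top$ has rank at most $n-1$, and all its off-diagonal entries have modulus $1/n$. Its Frobenius norm shows that it has an eigenvalue of modulus at least $1/\sqrt n$. Hence some unit vector $u$ in the range of $E$ has $|u^\top Du|\ge1/\sqrt n$. By (14), $\delta>\sigma/(2\sqrt n)\ge\sigma\sqrt{gh/12}$. $\square$

## 5. Applications of the Averaged Condition in Power Systems

We first reduce the design of a mixed fleet to a single-converter test. We then derive a sharp margin for two options per site and use it to bound the required GFM share.

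### 5.1 Test on a Single Averaged Converter

For identical converters in a common frame, stability can be decided from one converter connected to an infinite bus (Dong et al., 2018). The same test can be applied to the average of a mixed fleet.

**Corollary 5.1 (Single-Converter Test).** *Suppose that all sites have the same options in a common frame and the same probabilities. Suppose that the averaged converter $\bar G_1$ is stable on an infinite bus for every SCR at least $g_0>0$. Then there is a constant $C$, depending only on the options, the probabilities and $g_0$, such that every network of Section 3 with*

$$h\le1/C\qquad\text{and}\qquad g\ge g_0+Ch$$

*has a stable siting of no greater cost than the plan.*

*Proof.* For $\omega\in[0,\infty]$, the matrix $X=\bar G_1(j\omega)+g_0I$ has no eigenvalue in $(-\infty,0]$. The spectrum of its principal square root lies in the open right half-plane. Lyapunov's theorem gives $Q\succ0$ with $\operatorname{He}(QX^{1/2})\succ0$.

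The multiplier $\Pi=QX^{-1/2}$ satisfies $\operatorname{He}(\Pi X)\succ0$ and, by congruence, $\operatorname{He}\Pi\succ0$. The existence of such a multiplier is known (Ringh et al., 2022, Proposition 6). Both inequalities persist near $\omega$, so finitely many multipliers cover $[0,\infty]$. After scaling, they give a uniform bound $\kappa$.

Apply Theorem 4.5 with $g_k=g_0$ and $\delta=Ch\le1$. Then $\nu\le g_0+1$, and (11) holds for large $C$. $\square$

None of the options is required to be stable by itself at the SCR $g$.

### 5.2 Sharp Margin for Two Options per Site

Suppose that every site has options $0$ and $1$, and let $c_k$ be the extra cost of option $1$. Suppose that, on a frequency band of interest, the $x$-$z$ graph of option $i$ at site $k$ has abscissas at least $a_k^i$. These bounds are passivity indices. They may differ between sites and do not depend on the converter angles.

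Assume that $\gamma_k=a_k^1-a_k^0\ge0$ and $\gamma=\max_k\gamma_k>0$. For $p\in[0,1]^N$, put

$$A(p)=A+\operatorname{diag}(a_k^0+\gamma_kp_k).$$

If a siting $\xi\in\{0,1\}^N$ satisfies $A(\xi)\succ0$, then the matrix in (1) has a positive definite Hermitian part on the band. The siting is then stable if it passes one of the conditions of Section 3 at each remaining frequency.

**Theorem 5.2 (Sharp Margin).** *Assume that $\gamma h<1$ and $\gamma^2h\le\min_ka_k^1$. If $p\in[0,1]^N$ satisfies*

$$A(p)\succeq\gamma^2h\,I,\tag{15}$$

*then some $\xi\in\{0,1\}^N$ satisfies $c^\top\xi\le c^\top p$ and $A(\xi)\succ0$. The statement becomes false if the right-hand side of (15) is multiplied by any constant less than one.*

*Proof.* Put $\delta=\gamma^2h$ and $M=A(p)-\delta I$, and take $f>0$ with $Mf\ge0$. The matrix

$$Q=A(\mathbf 1)-\delta I=M+\operatorname{diag}\big(\gamma_k(1-p_k)\big)$$

satisfies $Q\succeq A$ and $Qf\ge0$. Hence $L=\operatorname{diag}(f)\,Q\operatorname{diag}(f)$ is a grounded Laplacian. With $Z=L^{-1}$ and $q_k=\gamma_kf_k^2$, we have $q_kZ_{kk}\le\gamma h$.

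Given a set of sites, choose signs $\chi_k$ on it, and zeros elsewhere, to minimize $\sum_{k,l}Z_{kl}q_kq_l\chi_k\chi_l$. Let $(L\Phi)_k=q_k\chi_k$. Comparison with a single flip gives $\chi_k\Phi_k\le q_kZ_{kk}\le\gamma h$ whenever $q_k\chi_k\ne0$. Property b), applied to $\pm\Phi$, then gives $|\Phi_k|\le\gamma h$ at every node.

If the entries of $p$ are multiples of $2^{-n}$, apply this to the sites with odd numerators. Replace $p$ by whichever of $p\pm2^{-n}\chi$ does not increase the cost. Iterate with $L$ fixed, and pass to a limit for general $p$. Since $\sum_{n\ge1}2^{-n}=1$, we obtain $\xi\in\{0,1\}^N$ with $c^\top\xi\le c^\top p$ such that the solution of

$$(L\Phi)_k=q_k(p_k-\xi_k)$$

satisfies $|\Phi_k|\le\gamma h<1$.

Put $v_k=f_k(1+\Phi_k)>0$. Then $(Qv)_k=(Mf)_k+\gamma_k(1-\xi_k)f_k$. Since $A(\xi)=Q+\delta I-\operatorname{diag}(\gamma_k(1-\xi_k))$, it follows that

$$(A(\xi)v)_k=(Mf)_k+f_k\big[\delta(1+\Phi_k)-\gamma_k(1-\xi_k)\Phi_k\big].$$

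The bracket is positive if $\Phi_k\le0$. It is also positive if $\Phi_k>0$, because $\gamma_k\Phi_k\le\delta$. Property a) gives $A(\xi)\succ0$.

For sharpness, take $N=n$, $E=\mathbf 1\mathbf 1^\top/n$ and $A=gE+\Lambda(I-E)$, so that $h\to1/(ng)$ as $\Lambda\to\infty$. Fix a small $\epsilon>0$, and let $a_k^0=-g$, $a_k^1=\epsilon g$, $c_k=1$ and $p_k=(1-\epsilon)/n$. The two standing assumptions hold for large $n$ and $\Lambda$.

The only affordable siting is $\xi=0$, and $A(0)$ is singular. However, $\lambda_{\min}(A(p))/(\gamma^2h)$ tends to $(1-\epsilon)/(1+\epsilon)$ as $\Lambda\to\infty$. $\square$

Minimizing $c^\top p$ subject to (15) is a semidefinite program. Rounding its solution gives a siting with $A(\xi)\succ0$ that costs no more than any siting with margin $\gamma^2h$.

### 5.3 Case Study of the Required Grid-Forming Share

Consider the model of Xin et al. (2024). The GFL converters are identical, and they are stable exactly when the gSCR they see exceeds a critical value $g_{\rm c}$. A GFM converter is an ideal voltage source behind a per-unit susceptance $Y$. By a Schur complement, a siting is stable exactly when $A(\xi)\succ0$ with $a_k^0=-g_{\rm c}$ and $a_k^1=Y$.

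Suppose that $g<g_{\rm c}$ and $(g_{\rm c}+Y)^2h\le Y$. Apply Theorem 5.2 with a uniform plan and with the capacities as costs. It shows that every such network can be stabilized by converting whole units that make up at most the fraction

$$\frac{g_{\rm c}-g}{g_{\rm c}+Y}+(g_{\rm c}+Y)\,h\tag{16}$$

of the installed capacity. The first term is necessary on every network with $B\mathbf 1=gS\mathbf 1$, as one sees by testing $A(\xi)$ with the vector $S^{1/2}\mathbf 1$. The second term bounds the price of indivisible units.

For example, take $g=1.2$, $g_{\rm c}=2$ and $Y=6.25$, as in Example 1 of the arXiv version of Xin et al. (2024), with the step-up transformers included in the converter models. Units of at most 5 MVA at buses with a short-circuit level of at least 2 GVA have $h\le1/400$. By (16), a GFM share of 11.8% then suffices for any topology and any number of units. In contrast, the conditions of Section 3 applied to the actual converters cannot certify a siting that keeps even one GFL unit, since they would then also certify the unstable all-GFL system.

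## 6. Conclusions

This paper shows that decentralized stability conditions can be imposed on averaged converters when the siting is free. For networks with an infinite bus and a uniform R/X ratio, and for open-loop stable options with a common operating point at each site, a margin proportional to the inverse single-unit SCR guarantees a stable siting at no extra cost. For given converter data and required grid strength, this margin is independent of the size and topology of the network. Its order is optimal, and its constant is sharp in the two-option passivity-index case.

The results assert that a good siting exists. They do not cover every siting, and no running time is claimed for finding one. Smaller constants in Theorem 4.5, efficient algorithms, and nonuniform R/X ratios remain to be studied.

## References

Berman, A. and Plemmons, R.J. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

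Berman, K., Halpern, H., Kaftal, V., and Weiss, G. (1988). Matrix norm inequalities and the relative Dixmier property. *Integral Equations and Operator Theory*, 11, 28–48.

Chen, W., Wang, D., Khong, S.Z., and Qiu, L. (2024). A phase theory of multi-input multi-output linear time-invariant systems. *SIAM Journal on Control and Optimization*, 62(2), 1235–1260.

Dong, W., Xin, H., Wu, D., and Huang, L. (2018). Small signal stability analysis of multi-infeed power electronic systems based on grid strength assessment. *IEEE Trans. Power Systems*, 34(2).

Dörfler, F. and Bullo, F. (2013). Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits and Systems I*, 60(1), 150–163.

Gorbunov, A., Chen, Y., Vorobev, P., Ma, J., and Verbič, G. (2026). Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids. arXiv:2602.09150.

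Huang, L., Häberle, V., Leng, R., Xin, H., Geng, H., Dörfler, F., and He, X. (2026). Decentralized stability certificates for interoperability in power-electronics-dominated power systems. arXiv:2610.26527.

Huang, L., Luo, L., Leng, R., Xin, H., Wang, D., and Dörfler, F. (2025). Geometric decentralized stability certificate for power systems based on projecting DW shells. arXiv:2508.17033.

Huang, L., Wang, D., Wang, X., Xin, H., Ju, P., Johansson, K.H., and Dörfler, F. (2024). Gain and phase: Decentralized stability conditions for power electronics-dominated power systems. *IEEE Trans. Power Systems*, 39(6), 7240–7256.

Jadbabaie, A., Saberi, A., and Sra, S. (2026). Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855.

Jambulapati, A., Sachdeva, S., Sidford, A., Tian, K., and Zhao, Y. (2024). Eulerian graph sparsification by effective resistance decomposition. arXiv:2408.10172.

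Kyng, R., Luh, K., and Song, Z. (2020). Four deviations suffice for rank 1 matrices. *Advances in Mathematics*, 375, 107366.

Liu, X., Huang, L., Chen, H., and Xin, H. (2026). Scalable small-signal stability assessment of power systems based on frequency-domain quadratic constraints. arXiv:2609.35424.

Lovász, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2), 151–160.

Luo, L., Huang, L., Chen, H., Leng, R., Hou, Z., Zhuang, K., and Xin, H. (2026). Impacts of heterogeneous grid-forming devices on power system dynamics quantified by DW shells. arXiv:2608.21984.

Marcus, A.W., Spielman, D.A., and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1), 327–350.

Min, H. and Mallada, E. (2019). Dynamics concentration of large-scale tightly-connected networks. arXiv:1903.06017.

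Ringh, A., Mao, X., Chen, W., Qiu, L., and Khong, S.Z. (2022). Gain and phase type multipliers for structured feedback robustness. arXiv:2203.11837.

Starr, R.M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1), 25–38.

Xin, H. et al. (2024). How many grid-forming converters do we need? A perspective from small signal stability and power grid strength. *IEEE Trans. Power Systems*, 40(1), 623–635. Earlier version: arXiv:2209.10465.

Yang, C., Huang, L., Xin, H., and Ju, P. (2021). Placing grid-forming converters to enhance small signal stability of PLL-integrated power systems. *IEEE Trans. Power Systems*, 36(4), 3563–3573.
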